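# Stochastic Preventive and Reactive Defense Against Push-Based Attacks Has a Die-Out Regime on Supercritical Random Networks Exactly When the Degrees Have a Stretched-Exponential Moment

Claude

*Autonomous unpublished manuscript*

*Abstract*—Preventive and reactive cyber defense dynamics is well understood in the mean-field approximation, where push-based attacks die out exactly when a spectral condition holds. We analyze the underlying Markov process itself, without pull-based attacks. Consider an undirected configuration-model network with $n$ nodes and i.i.d. degrees distributed as $D$, where $D$ has finite mean and the network is supercritical. We prove a dichotomy. If $\mathbb E\exp(D^\zeta)<\infty$ for some $\zeta>0$, then a sufficiently strong preventive defense, independent of $n$, cleans the network in time at most an arbitrarily small power of $n$, with high probability. Otherwise the attack lasts for time $e^{\Theta(n)}$ with high probability, against every fixed imperfect defense. The same criterion decides extinction on supercritical Galton–Watson trees. It differs from the mean-field criterion, which requires bounded degrees, and from the criterion for the contact process, which requires an exponential moment. The main tool is a recursive bound on the moments of the attack's lifetime that holds on every finite undirected network.

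*Index Terms*—Cybersecurity dynamics, preventive and reactive defense, epidemic threshold, contact process, random networks

## I. Introduction

Cybersecurity dynamics studies how attacks and defenses together drive the security state of a whole network [5]. In one of its basic models, preventive defense limits the success probability of an attack to $\gamma$, and reactive defense cleans a compromised computer at rate $\beta$. Zheng, Lu and Xu [1] analyzed the mean-field equations of this model for all parameter values. When all attacks are push-based, the attack dies out in these equations exactly when $\lambda_{A,1}\le\beta/\gamma$, where $\lambda_{A,1}$ is the largest adjacency eigenvalue.

The equations approximate a Markov process, which [1, Section V] simulates and regards as intractable. In this process, a secure node with $k$ compromised neighbors is compromised at rate $1-(1-\gamma)^k$. A defender needs to know whether this process has a *die-out regime*: can a defense of fixed strength clean up an arbitrarily large network quickly?

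Existing theory suggests two answers. The mean-field answer is no whenever the degrees are unbounded, because $\lambda_{A,1}$ is at least the square root of the maximum degree. The second answer comes from the contact process, in which the compromise rate is $\gamma k$. On random networks it has a die-out regime exactly when the degrees have an exponential moment [8], [9]. We show that neither answer is correct for the process of [1].

**Our contributions.** First, we prove a recursive bound on the moments of the lifetime of an attack, valid on every finite undirected network (Theorem 4). It exploits the fact that the compromise rate is bounded, so a node of any degree occasionally stays secure for a long period.

Second, we characterize the die-out regime for push-based attacks on supercritical Galton–Watson trees, and on supercritical configuration-model networks with finite mean degree (Theorems 5 and 6). For every $\beta>0$, the regime exists if and only if

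$$\mathbb E\exp(D^\zeta)<\infty\quad\text{for some }\zeta>0. \tag{1}$$

No regularity of the tail is assumed. Table I compares the three models.

TABLE I. EXISTENCE OF A DIE-OUT REGIME ON SUPERCRITICAL RANDOM NETWORKS

| Degree distribution | Mean-field [1] | Contact process [8], [9] | Markov process of [1] (this paper) |
|---|---|---|---|
| Bounded | yes | yes | yes |
| Poisson, geometric | no | yes | yes |
| Weibull with shape below 1 | no | no | **yes** |
| Lognormal, power law | no | no | **no** |

Third, on trees with unbounded degrees satisfying (1), we show that for small $\gamma$ the averaged survival probability lies between two negative powers of time (Theorem 5). Polynomial decay therefore occurs on a whole interval of parameters.

Section II describes the model, and Section III collects known results. Section IV presents the new results. Section V discusses related work, and Section VI concludes. The theorems are proved in the Appendix.

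## II. The Stochastic Model

Let $G=(V,E)$ be a finite undirected graph. Each node is *secure* or *compromised*, and we identify a state with its set of compromised nodes. A compromised node is cleaned at rate $\beta>0$. A secure node with $k$ compromised neighbors is compromised at rate

$$g(k)=1-(1-\gamma)^k,\qquad \gamma\in(0,1].$$

This is the process in [1, Eqs. (11)–(12)] with pull-based parameter $\alpha=0$. Its *lifetime* $\tau$ is the hitting time of the all-secure state $\emptyset$. On an infinite locally finite graph, the process is the increasing limit of the processes on finite subgraphs.

**Networks.** The *Galton–Watson tree* with offspring variable $\xi$ is the rooted tree in which the numbers of children are independent copies of $\xi$.

For the *configuration model* $G_n$, let $D$ be a nonnegative integer random variable with $0<\mathbb ED<\infty$. Give $n$ nodes independent numbers of half-edges distributed as $D$, and discard one half-edge if the total is odd. Pair the half-edges uniformly, delete loops and merge parallel edges. The associated offspring law is

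$$\mathbb P(\xi=k)=(k+1)\,\mathbb P(D=k+1)/\mathbb ED .$$

Condition (1) holds for $D$ if and only if it holds for $\xi$. Either network is called *supercritical* if $1<\mathbb E\xi\le\infty$. Probabilities refer to the network and the process together, and "w.h.p." means with probability tending to 1 as $n\to\infty$.

**Discussion of the assumptions.** We make no independence assumption on the states of the nodes. The proofs use only these properties of $g$:

$$g\text{ is nondecreasing and subadditive},\qquad g(0)=0,\qquad g(1)=\gamma,\qquad g\le1. \tag{2}$$

**Summary of notations.** In the process *driven at $v$*, node $v$ is compromised at an additional rate $\gamma$. On a finite graph, $\emptyset$ can be reached from every state, so the driven process has a unique stationary law. We fix an integer $p\ge2$ and use the following notation.

| Symbol | Meaning |
|---|---|
| $B(G,v)$ | hitting time of $\emptyset$ for the process driven at $v$, started from $\{v\}$ |
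| $W(G,v)$ | the same hitting time, started from the stationary law |
| $M(G,v)$ | $\mathbb E[B(G,v)^p]$, for a fixed graph $G$ |
| $G-v$ | the graph $G$ with $v$ deleted |

In Lemmas 1 and 2 and Theorem 4, the cleaning rates $\beta_v>0$ may depend on the node.

## III. Preliminaries

### A. Graphical Construction

Give each node independent Poisson *cleaning marks* at its cleaning rate. Also give it Poisson *attack marks* $(t,y)\in\mathbb R\times[0,2]$ of unit intensity. An attack mark compromises the node if $y$ is below its current compromise rate, which is at most 2 even in the driven process. A mark with $y<\gamma$ is *effective*: it succeeds whenever some neighbor is compromised.

With common marks, the process is monotone in the initial state and in the graph, and driving enlarges it. In particular, a driven process started from $\emptyset$ is stochastically below its stationary law at all times.

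### B. Oriented Percolation

Suppose that each site $(x,k)$, with integers $x\ge1$ and $k\ge0$, is open or closed. An *open path* is a sequence of open sites $(x_0,0),(x_1,1),\dots$ with $|x_{k+1}-x_k|=1$. The following standard result combines domination by product measures [12] with the contour estimates for oriented percolation [13], [14].

*Theorem 1:* There are $\delta_0,c_0>0$ with the following property. Suppose that every site is open with probability at least $1-\delta_0$, and that sets of sites at sup-norm distance at least 3 are independent. Then an infinite open path exists with positive probability. Moreover, for all large $\ell$, with probability at least $1-e^{-c_0\ell}$ there is an open path of at least $e^{c_0\ell}$ sites within $1\le x\le\ell$.

### C. Previous Results

The next two results are quoted for comparison only.

*Theorem 2 ([1, Theorem 8]):* With $\alpha=0$, the mean-field dynamics converges to zero if $\lambda_{A,1}\le\beta/\gamma$. It has a nonzero equilibrium if $\lambda_{A,1}>\beta/\gamma$.

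*Theorem 3 ([8], [9]):* The contact process on a supercritical Galton–Watson tree dies out almost surely for all sufficiently small infection rates if and only if $\mathbb Ee^{c\xi}<\infty$ for some $c>0$.

The corresponding dichotomy for the configuration model is also proved in [9].

## IV. New Results

### A. Preparation

The first lemma splits an attack into independent parts.

*Lemma 1:* Let $G$ be finite.

(a) For the undriven process, $\mathbb P(\tau>t\text{ from }V)\le\sum_v\mathbb P(\tau>t\text{ from }\{v\})$.

(b) Let $u_1,\dots,u_d$ be the neighbors of $v$. Let $\eta^j$ be the process on $G-v$ driven at $u_j$ and started from $\emptyset$. These can be coupled with the process on $G$ driven at $v$ and started from $\{v\}$ so that:

- $\eta^1,\dots,\eta^d$ and the marks of $v$ are independent;
- the compromised nodes other than $v$ are partitioned into classes $\Lambda_j\subseteq\eta^j$;
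- an empty class stays empty while $v$ is secure.

*Proof:* For (b), we specify the joint transition rates. Node $v$ follows its own marks. For a secure node $w\ne v$ with $k_j$ neighbors in $\Lambda_j$, put

$$r_j=g(k_j)+\gamma\,\mathbf 1\{w=u_j\text{ and }v\text{ is compromised}\}.$$

By (2), the compromise rate $r$ of $w$ is at most $\sum_j r_j$. If $r>0$, then at rate $r\,r_j/\sum_i r_i$ we add $w$ to $\Lambda_j$, and also to $\eta^j$ if it is not already there. Since $\Lambda_j\subseteq\eta^j$, this rate does not exceed the compromise rate of $w$ in $\eta^j$.

A node of $\Lambda_j$ is cleaned in $\Lambda_j$ and $\eta^j$ simultaneously. All remaining transition rates of $\eta^j$ are used for transitions of $\eta^j$ alone. Each $\eta^j$ now has its correct rates. No transition involves two of these processes, or one of them and a mark of $v$. This gives the independence.

For (a), use the same construction with no distinguished node, and with one class and one undriven process for each initially compromised node. ∎

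*Lemma 2:* Write $B,W,M$ for $B(G,v),W(G,v),M(G,v)$. For $\sigma>0$, put $a=\mathbb P(W\le\sigma)$ and $x=\gamma M/\sigma^{p-1}$. Then

$$1/a\le1+x,\qquad a^{-p}\le1+2^px,\qquad \mathbb E(W/\sigma)^{p-1}\le ax .$$

*Proof:* The driven process alternates between exponential stays in $\emptyset$, of mean $1/\gamma$, and independent excursions distributed as $B$. With $Z=1+\gamma\mathbb EB$, the renewal-reward formula gives

$$\mathbb P(W>s)=\gamma\,\mathbb E(B-s)^+/Z .$$

Hence $a\ge1/Z$ and $\mathbb EW^{p-1}=\gamma M/(pZ)$, which proves the third bound. We also get

$$\frac1a-1=\frac{\gamma\,\mathbb E(B-\sigma)^+}{1+\gamma\,\mathbb E\min(B,\sigma)}.$$

The numerator is at most $x$, which proves the first bound.

Put $P=\mathbb P(B>\sigma)$. By Hölder's inequality, the numerator is at most $\gamma M^{1/p}P^{1-1/p}$. The denominator is at least $1+\gamma\sigma P\ge(\gamma\sigma P)^{1-1/p}$. Thus $1/a\le1+\min(x,x^{1/p})$. Treating $x\le1$ and $x>1$ separately gives the second bound. ∎

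The next three lemmas construct subgraphs on which an attack persists. Their constants may depend on $\beta$ and $\gamma$. For an integer $s$, we call a node

- *active at $s$* if it is compromised throughout $[s,s+1]$;
- *receptive at $s$* if it has an effective mark in $[s-1,s]$ and no cleaning mark in $[s-1,s+1]$.

A node is receptive at $s$ with probability $c_*=(1-e^{-\gamma})e^{-2\beta}$. If it is, and a neighbor is active at $s-1$, then it is active at $s$.

The process *launched from $(h,s)$* starts from $\{h\}$ at time $s$ and ignores the cleaning marks of $h$ in $[s,s+1]$. Any process in which $h$ is active at $s$ dominates it. A finite graph $F$ with root $h$ is an *$(L,\varepsilon)$-reservoir* if, in the process on $F$ launched from $(h,0)$, the root is active at some $s\in\{1,\dots,L\}$ with probability at least $1-\varepsilon$.

*Lemma 3:* Let $F$ consist of $h$ and $N$ disjoint finite rooted graphs whose roots are adjacent to $h$. Suppose that on each of these graphs, for every $t\in[0,L]$, the process started from the root has the root compromised at time $t$ with probability at least $\varphi$. Then $F$ is an $(L,\varepsilon)$-reservoir with

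$$\varepsilon=(1-c_*)^{\lfloor L/2\rfloor}+e^{-c_*\varphi N}.$$

*Proof:* Except with probability $(1-c_*)^{\lfloor L/2\rfloor}$, node $h$ is receptive at some even $s\in[2,L]$. Condition on its marks, and let $t\in[s-1,s]$ be the time of a corresponding effective mark.

With probability at least $c_*$, a given neighbor of $h$ has an effective mark and no cleaning mark in $[0,1]$, so it is compromised at time 1. Its own graph then has it compromised at time $t$ with probability at least $\varphi$. These events are independent for the $N$ neighbors, and any one of them makes $h$ active at $s$. ∎

A *chain with spacing $R$* consists of disjoint $(L,\varepsilon)$-reservoirs $F_1,F_2,\dots$, with consecutive roots $h_x,h_{x+1}$ joined by paths of length $R\ge1$. The interiors of the paths are disjoint from each other and from the reservoirs.

*Lemma 4:* There is $c_1>0$ such that the following holds whenever $\varepsilon\le c_1^RL^{-4}$.

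(a) On a chain of $\ell$ reservoirs, with $\ell$ large and all nodes initially compromised, $\mathbb P(\tau>e^{c_0\ell})\ge1-e^{-c_0\ell}$.

(b) On an infinite chain, the process started from any node survives forever with positive probability.

*Proof:* Divide time into periods $[kT,(k+1)T)$, with $T$ an integer chosen below. Call $(x,k)$ open if the following holds for every integer $s_0$ in period $k$ and each adjacent root $h_y$: the process on $F_x$ and the path to $h_y$, launched from $(h_x,s_0)$, makes $h_y$ active at some integer in period $k+1$. These events have the independence required in Theorem 1.

Fix $s_0$ and $y$, and first run the launched process on $F_x$ alone. By a union bound over launch times, successive active times of $h_x$ are at most $L$ apart until time $(k+2)T$, except with probability $2T\varepsilon$.

Cut period $k+1$ into pieces of length $L+R+2$. The first $L$ integers of each piece contain an active time $s$. If the $R$ subsequent nodes of the path are receptive at $s+1,\dots,s+R$ respectively, then $h_y$ is active at $s+R$. Given the marks of $F_x$, these trials are independent and each has probability $c_*^R$.

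Put $Q=\lceil c_*^{-R}\rceil(L+R+2)$ and $T=K_0Q^2$. A union bound over $s_0$ and $y$ gives

$$\mathbb P\big((x,k)\text{ is closed}\big)\le4K_0^2Q^4\varepsilon+2K_0Q^2e^{-K_0Q}.$$

Choose the integer $K_0$ so that the last term is at most $\delta_0/2$ for all $Q\ge1$. Since $Q\le C^RL$ for a constant $C$, a small $c_1$ makes the first term at most $\delta_0/2$.

Activity passes along open paths, so Theorem 1 applies. For (a), the all-compromised state dominates the state at time 1 of the process in which all roots are kept compromised during $[0,1]$. For (b), some site $(x,0)$ starts an infinite open path with positive probability, so a launch from $h_x$ can survive. The root $h_x$ is reached with positive probability, and launching from it amounts to conditioning on an event of probability $e^{-\beta}$. ∎

Let $H_\ell$ be a path $h_1,\dots,h_\ell$ with $K$ leaves attached to each of its nodes. We call it a *trap*, with root $h_1$.

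*Lemma 5:* There are $K$ and $c_2\in(0,1)$ such that, for all large $\ell$ and all $t\le e^{c_0\ell}$, the process on $H_\ell$ started from $\{h_1\}$ has $h_1$ compromised at time $t$ with probability at least $c_2^\ell$.

*Proof:* Lemma 3 applies to a star with $K$ leaves, with $\varphi=e^{-\beta L}$. Choosing first $L$ and then $K$ large gives $\varepsilon\le c_1L^{-4}$. Thus Lemma 4(a) applies to $H_\ell$ with $R=1$. By Lemma 1(a), from some node $z$ the process survives beyond time $e^{c_0\ell}$ with probability at least $1/(2(K+1)\ell)$.

The diameter of $H_\ell$ is at most $\ell+1$. Using receptive nodes along a path and then waiting, any compromised node causes any prescribed node to be compromised $\ell+1$ time units later with probability at least $c_*^{\ell+2}$.

For $t\ge\ell+1$, use this once to reach $z$, and once more to return to $h_1$ from a node compromised at time $t-\ell-1$. The resulting bound is $c_*^{2\ell+4}/(2(K+1)\ell)$. For $t<\ell+1$, the root has no cleaning mark by time $t$ with probability at least $e^{-\beta(\ell+1)}$. ∎

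### B. A Lifetime Bound on Arbitrary Networks

*Theorem 4:* For every integer $p\ge2$ there is a constant $C_p\ge1$, depending only on $p$, with the following property. Let $G$ be a finite undirected graph, let $v$ be a node, let $d\ge\max(\deg v,1)$, and let $\sigma\ge1$. Then

$$M(G,v)\le C_p\Big(\frac{d\,e^{5\sigma}}{1-e^{-\beta_v}}\Big)^{p}\prod_{u\sim v}\Big(1+\frac{2^p\gamma\,M(G-v,u)}{\sigma^{p-1}}\Big). \tag{3}$$

**Remark.** The parameter $\sigma$ is the length of a pause during which $v$ stays secure. Waiting for a pause costs a factor $e^{O(\sigma)}$, but it divides the contribution of every neighbor by $\sigma^{p-1}$. When the neighbors' moments are bounded, the choice $\sigma=d^{1/p}$ bounds (3) by $\exp(O(d^{1/p}))$. Each neighbor's moment appears only to the first power, which lets us average the recursion over a random network.

### C. The Die-Out Regime and Its Speed

*1) Random trees:*

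*Theorem 5:* Let $\beta>0$, and start the process from the root of a Galton–Watson tree with offspring variable $\xi$.

(a) If $\xi$ satisfies (1), then for every $p$ there is $\gamma_0>0$ such that $\mathbb E\tau^p<\infty$ for all $\gamma\le\gamma_0$.

(b) If $\xi$ violates (1) and $\mathbb E\xi>1$, then $\mathbb P(\tau=\infty)>0$ for every $\gamma\in(0,1]$.

(c) If $\xi$ is unbounded, then for every $\gamma\in(0,1]$ there is $C$ such that $\mathbb P(\tau>t)\ge t^{-C}$ for all large $t$.

*2) Finite random networks:*

*Theorem 6:* Let $\beta>0$ and $0<\mathbb ED<\infty$. Start the process on $G_n$ with every node compromised.

(a) If $D$ satisfies (1), then for every $\delta>0$ there is $\gamma_0>0$, independent of $n$, such that $\tau\le n^\delta$ w.h.p. for all $\gamma\le\gamma_0$.

(b) If $D$ violates (1) and $G_n$ is supercritical, then for every $\gamma\in(0,1]$ there are $c,C>0$ such that $e^{cn}\le\tau\le e^{Cn}$ w.h.p.

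**Remark.** The proof of persistence explains where (1) comes from. A hub of degree $d$ has many traps of length proportional to $\log d$ among its neighbors. Together they retain the attack for a time that is a power of $d$. To be rid of the attack, the hub must avoid reinfection for that long, and this has probability at most $\exp(-d^\theta)$. The exponent $\theta$ is positive for every $\gamma$. When (1) fails, such hubs are common enough to pass the attack to one another.

*3) Other saturating rates:* Since only (2) is used, Theorems 5 and 6 also hold for $g(k)=\min(\gamma k,1)$. Rescaling time replaces 1 by any positive constant. Hence any fixed ceiling on the infection rate of the contact process, however high, changes its criterion from an exponential moment to (1).

## V. Related Work

The mean-field theory of preventive and reactive defense is developed in [1]–[4]. The survey [5] stresses the need to weaken its independence assumption. For the contact process, Ganesh, Massoulié and Towsley [6] proved fast extinction below the spectral threshold. Chatterjee and Durrett [7] showed that the threshold vanishes on power-law random graphs.

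The closest results are those of Huang and Durrett [8] and of Bhamidi, Nam, Nguyen and Sly [9]. Because $g(k)\le\gamma k$, they already give a die-out regime for our process when the degrees have an exponential moment. They give no conclusion for it when the tail is heavier. The driven process, and the idea of a recursion for its excursion length, come from [9], where the recursion is for the mean. The pauses and the higher moments in Theorem 4 are what allow heavier tails.

Bartha, Komjáthy and Valesin [15] weaken hubs by making the rate of each edge depend on the degrees of its endpoints. The total rate in their model is still additive. Joo and Lebowitz [16] study a form of saturation in a mean-field setting.

Several ingredients of our proofs are borrowed.

- Passing an infection between stars goes back to Pemantle [10]; see also [7], [11].
- Slow decay caused by rare regions is known in physics as a Griffiths effect [17].
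- Theorem 4 uses Kac's recurrence identity [18] and a multiscale inequality of the kind used by Gouéré [19].
- Theorem 6 uses the tree of self-avoiding paths [20] and depth-first search for long paths [21].

## VI. Conclusion

We have determined which supercritical Galton–Watson trees and finite-mean configuration models admit a die-out regime for the Markov process of [1] under push-based attacks. The condition is a stretched-exponential moment of the degrees, whatever the cleaning rate.

Our constants $\gamma_0$ are not optimized, and we do not locate the threshold when it is positive. Its value, the effect of pull-based attacks, and a sharp criterion for networks with many short cycles remain open.

## Appendix

### A. Proof of Theorem 4

If $v$ has no neighbor, then $M(G,v)=p!/\beta_v^p$ and (3) holds. Otherwise we may take $d=\deg v$. In this proof, $C$ denotes constants that depend only on $p$.

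Take the independent processes $\eta^1,\dots,\eta^d$ of Lemma 1(b), which we call *copies*. Let $W_j,a_j,x_j$ be the quantities of Lemma 2 for copy $j$.

Window $k$ is the interval $[2\sigma(k-1),2\sigma k]$. It *succeeds* if both of the following hold, and *fails* otherwise:

- $v$ has no attack mark in the window and has a cleaning mark in its first half;
- each copy is empty at some time in its second half.

The first condition holds independently across windows, and independently of the copies, with probability

$$q\ge(1-e^{-\beta_v})e^{-4\sigma}.$$

In a successful window, $v$ is secure throughout the second half. Each class $\Lambda_j$ therefore becomes empty and stays empty until the window ends. If $N_0\ge1$ is the index of the first successful window, then $B(G,v)\le2\sigma N_0$.

To estimate $N_0$, realize the copies by independent graphical constructions. Let $N$ be the index of the first successful window $k\ge1$ when the copies are stationary, and put $\omega(k)=\mathbb P(N>k)$. Number the copies so that

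$$w:=\max_j\big(\mathbb E(W_j/\sigma)^{p-1}\big)^{1/(p-1)}$$

is attained at $j=1$. Put $r=q\prod_{j\ge2}a_j$. In stationarity, a given window succeeds with probability $ra_1$.

*Step 1: Reduction to the stationary copies.* By stationarity,

$$\mathbb P(N=k)=\omega(k-1)-\omega(k)=\mathbb P(\text{window }0\text{ succeeds and }1,\dots,k-1\text{ fail}).$$

If windows $1,\dots,k-1$ fail for copies started empty at time 0, they also fail for the stationary copies. The former event depends only on the marks after time 0. Hence $\mathbb P(N=k)\ge ra_1\,\mathbb P(N_0\ge k)$, and

$$\mathbb EN_0^p\le p\sum_{k\ge1}k^{p-1}\,\mathbb P(N_0\ge k)\le\frac{p\,\mathbb EN^{p-1}}{ra_1}. \tag{4}$$

*Step 2: A scale at which success is likely.* Let $\delta=5^{-p}$ and $b=\lceil2d(1+w)/\delta\rceil$. Markov's inequality gives

$$\sum_j\mathbb P(W_j>2\sigma b)\le\frac{dw}{2b}\le\frac\delta4. \tag{5}$$

In particular, stationary copy 1 is empty at some time in $b$ consecutive windows with probability at least $1/2$. A time shift by $\sigma$ maps the first halves of these windows onto the second halves. So copy 1 is empty in one of the second halves with probability at least $1/4$. The first such window is independent of the other copies and of the marks of $v$. Consequently,

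$$\mathbb P(N\le b)\ge r/4. \tag{6}$$

Group the windows into blocks of $2b$. Call a block *good* if every copy is empty at some time in the first half of the block. By (5), each block is good with probability at least $1-\delta/4$.

Condition on the past at the start of a block, and on the block being good. The copies remain independent. By the strong Markov property at their hitting times of $\emptyset$, their states at the midpoint are stochastically below their stationary laws. By monotonicity and (6), the second half of the block then contains a success with conditional probability at least $r/4$.

It follows that

$$\mathbf 1\{\text{no success in the first }m\text{ blocks}\}\,(1-r/4)^{-\#\{\text{good blocks among them}\}}$$

is a supermartingale in $m$. By Markov's inequality, fewer than half of the first $m$ blocks are good with probability at most $\delta/2$. Therefore

$$\omega(2bm)\le\delta/2+(1-r/4)^{m/2}.$$

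Take $m=\lceil(8/r)\log(2/\delta)\rceil$ and $k_0=2bm$. Then

$$\omega(k_0)\le\delta,\qquad d(1+w)\le k_0\le Cd(1+w)/r. \tag{7}$$

*Step 3: The tail beyond this scale.* We claim that for $k\ge1$,

$$\omega(3k)\le\omega(k)^2+\sum_j\mathbb P(W_j>2\sigma k). \tag{8}$$

Restart all copies from $\emptyset$ at time $2\sigma k$, using the same marks. The restarted copies lie below the stationary ones. Hence the event that windows $2k+1,\dots,3k$ fail for the restarted copies has probability at most $\omega(k)$. This event is independent of the first $k$ windows. If every stationary copy is empty at some time in $[2\sigma k,4\sigma k]$, then the two families coincide after time $4\sigma k$. This proves (8).

The sum $S=\sum_{k\ge1}k^{p-2}\omega(k)$ is finite, because on a finite state space each window has a conditional success probability bounded away from zero. Group the terms with indices $3k,3k+1,3k+2$, and apply (7) and (8):

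$$S\le2^p+5^{p-1}\sum_{k\ge1}k^{p-2}\omega(3k)\le2^p+5^{p-1}\big(k_0^{p-1}+\delta S+dw^{p-1}\big).$$

Since $5^{p-1}\delta=1/5$, we obtain $S\le Ck_0^{p-1}$. Hence

$$\mathbb EN^{p-1}\le1+2^{p-1}S\le C\big(d(1+w)/r\big)^{p-1}.$$

*Step 4: Conclusion.* Combining this with (4) gives

$$M(G,v)\le C\sigma^pd^{p-1}q^{-p}\cdot\frac{1+w^{p-1}}{a_1}\cdot\prod_{j\ge2}a_j^{-p}.$$

By Lemma 2, $(1+w^{p-1})/a_1\le1+2x_1$ and $a_j^{-p}\le1+2^px_j$. The lower bound on $q$ and the inequality $\sigma\le e^\sigma$ now give (3). ∎

### B. Proof of Theorem 5

*Part (a).* Let $\zeta$ be as in (1). Increasing $p$ if necessary, assume that $\zeta(p-1)/2\ge2$. Put

$$X(d)=C_p\Big(\frac{d\exp(5d^{\zeta/2})}{1-e^{-\beta}}\Big)^p .$$

This function does not depend on $\gamma$. Theorem 4 with $\sigma=d^{\zeta/2}$ gives

$$M(G,v)\le X(d)\prod_{u\sim v}\Big(1+\frac{2^p\gamma\,M(G-v,u)}{d^2}\Big). \tag{9}$$

By (1), $\bar X=\mathbb EX(\max(\xi,1))$ is finite. Let $m_k$ be the mean of $M$ at the root of the tree truncated at depth $k$. The subtrees of the children are independent, so (9) yields

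$$m_0\le\bar X,\qquad m_{k+1}\le\bar X\exp(2^p\gamma m_k).$$

If $2^p\gamma e\bar X\le1$, induction gives $m_k\le e\bar X$ for all $k$. The lifetime on a truncated tree is at most the corresponding $B$, and these lifetimes increase to $\tau$. Thus $\mathbb E\tau^p\le e\bar X$.

*Part (c).* Take $K$ from Lemma 5, and fix $k_*>K$ with $\nu=\mathbb P(\xi=k_*)>0$. Say that a node *starts a trap* if the first $\ell$ nodes on its line of first children, itself included, each have exactly $k_*$ children. This has probability $\nu^\ell$ and gives a copy of $H_\ell$ rooted at the node. By Lemma 5, $\mathbb P(\tau>e^{c_0\ell})\ge(\nu c_2)^\ell$ for all large $\ell$, which proves (c).

*Part (b).* Here $\xi$ is unbounded, so we may keep $k_*$ and $\nu$. For an integer $d$, put $\ell=\lfloor\kappa\log d\rfloor$ and $L=\lfloor e^{c_0\ell}\rfloor$. Fix $\kappa>0$ so small that $(\nu c_2)^\ell\ge d^{-1/2}$ and $c_0\kappa\le1/2$.

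Call a node a *hub* if it has exactly $d$ children, and at least $(d-1)\nu^\ell/2$ of the first $d-1$ start traps. For large $d$, Chebyshev's inequality shows that a node is a hub with probability at least $\mathbb P(\xi=d)/2$. By Lemmas 3 and 5, a hub together with its traps is an $(L,\varepsilon)$-reservoir, where for large $d$

$$\varepsilon\le(1-c_*)^{\lfloor L/2\rfloor}+\exp\Big(-\frac{c_*(d-1)}{2\sqrt d}\Big)\le\exp(-d^\theta),\qquad\theta=\frac{c_0\kappa}2 .$$

There are arbitrarily large $d$ with $\mathbb P(\xi=d)\ge\exp(-d^{\theta/2})$, since otherwise (1) would hold with $\zeta=\theta/4$. Fix $\Delta$ with $\mu=\mathbb E[\xi;\,\xi\le\Delta]>1$. For such a $d$, let $R$ be the least positive integer with

$$\tfrac12\,\mu^{R-1}\exp(-d^{\theta/2})\ge4. \tag{10}$$

Then $R=O(d^{\theta/2})$ and $L\le\sqrt d$. We can therefore fix such a $d$, large enough that $\varepsilon\le c_1^RL^{-4}$.

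We now search for a chain. A *port* is an edge leading to an unexplored subtree. To *probe* a port, do the following.

1. Reveal the node at its far end, and assign that node depth 1. Revealing a node includes revealing its number of children.
2. Reveal the children of every revealed node that has depth less than $R$ and at most $\Delta$ children.
3. Test each revealed node of depth $R$ for being a hub, revealing the nodes of its traps and leaving its last child unexplored. The edge from each hub to its last child is a new port.

A probe reveals at most a fixed number $J$ of nodes. By (10), it creates at least 4 ports on average. Starting from an edge at the root, the ports thus form a supercritical Galton–Watson process. With positive probability they have an infinite line of descent, which gives an infinite chain with spacing $R$. The attack reaches this chain with positive probability, and Lemma 4(b) completes the proof. ∎

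### C. Proof of Theorem 6

*Part (a).* Choose $p$ with $4/p\le\delta$ and $\zeta(p-1)/2\ge2$, and define $X$ as above. Let $d_v$ be the number of half-edges of $v$, replaced by 1 if it is zero. Put $Y_v=d_vX(d_v)^2$. The constants below do not depend on $\gamma$ or $n$.

By the law of large numbers, w.h.p. the number $2m$ of half-edges is at least $cn$, and $\sum_v(Y_v+d_v^7)\le Cn$. Condition on such degrees. The probability that $k$ specified disjoint pairs of half-edges are all matched is

$$\prod_{i=1}^k(2m-2i+1)^{-1}\le(e/m)^k .$$

Hence, for a specified simple graph $H$ with $k$ edges,

$$\mathbb P(H\subseteq G_n)\le(C/n)^k\prod_{v\in H}d_v^{\deg_H(v)}. \tag{11}$$

*Step 1: Balls have at most one cycle.* Let $\rho=\lceil c_3\log n\rceil$. Suppose that an induced ball of radius $\rho$ has two edges outside a breadth-first spanning tree. Take these edges and the tree paths from the center to their endpoints. This subgraph is a tree on $k\le4\rho+1$ nodes plus two edges, and its maximum degree is at most 7.

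There are at most $4^kk^4$ shapes of such subgraphs. By (11), each shape has at most $(C/n)^{k+1}(Cn)^k$ copies in expectation. For small $c_3>0$, the total tends to zero. So w.h.p. every ball of radius $\rho$ contains at most one cycle.

*Step 2: A bound for all subtrees.* By (11) and Cayley's formula, the sum over the subtrees $H$ of $G_n$ with $k$ nodes satisfies

$$\mathbb E\sum_H\prod_{v\in H}Y_v\,d_v^{-\deg_H(v)}\le(C/n)^{k-1}k^{k-2}\frac{(\sum_vY_v)^k}{k!}\le n\,(C_0/2)^k$$

for some $C_0\ge1$. Divide by $C_0^k$, sum over $k$, and apply Markov's inequality. Write $c_H(v)\ge\deg_H(v)-1$ for the number of children of $v$ in a rooted tree $H$. We obtain that w.h.p. every rooted subtree $H$ of $G_n$ satisfies

$$\prod_{v\in H}X(d_v)^2\,d_v^{-c_H(v)}\le n^2C_0^{|H|}. \tag{12}$$

From now on, fix a network with the properties of Steps 1 and 2.

*Step 3: The lifetime in a ball.* Let $U$ be the induced ball of radius $\rho$ about $v$. Consider the tree of self-avoiding paths in $U$ that start at $v$. For such a path $s$, write $d_s$ for the value of $d$ at its endpoint. Iterating (9) and expanding the products gives

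$$M(U,v)\le\sum_S\prod_{s\in S}X(d_s)\Big(\frac{2^p\gamma}{d_s^2}\Big)^{c_S(s)}, \tag{13}$$

where $S$ ranges over the subtrees of the path tree that contain its root.

Since $U$ has at most one cycle, each node of $U$ is the endpoint of at most two paths. Given $S$, define a rooted tree $H$ on its set of endpoints as follows. For each endpoint other than $v$, choose a shortest path in $S$ ending there, and take the preceding node of that path as the parent. Then $c_H(u)$ is at most the sum of $c_S(s)$ over the paths $s\in S$ that end at $u$. By (12),

$$\prod_{s\in S}X(d_s)\,d_s^{-c_S(s)}\le n^2C_0^{|S|}.$$

Put $\lambda=e2^p\gamma C_0$, and assume that $\lambda\le1$. Since $\sum_sc_S(s)=|S|-1$, (13) becomes

$$M(U,v)\le n^2C_0\sum_S\lambda^{|S|-1}\prod_{s\in S}(e\,d_s)^{-c_S(s)}\le eC_0n^2. \tag{14}$$

The last step uses $\sum_S\prod_s(e\,d_s)^{-c_S(s)}\le e$. This follows by induction on the depth of the path tree, because $(1+1/d)^d\le e$.

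*Step 4: The attack stays in the ball.* Let $y$ be a node at distance $\rho$ from $v$. Let $P_{v,y}$ be the probability that the undriven process on $U$ started from $\{v\}$ ever compromises $y$.

Change the cleaning rate of $y$ to $\beta/z$, where $z^p=n^5$, and let $M'$ be the new value of $M(U,v)$. The change does not affect $P_{v,y}$. Once $y$ is compromised, it stays so for an exponential time of mean $z/\beta$. Thus

$$M'\ge P_{v,y}\,n^5/\beta^p .$$

On the other hand, $1-e^{-\beta/z}\ge(1-e^{-\beta})/z$. By Theorem 4, (13) remains valid for $M'$ if $X(d_s)$ is multiplied by $n^5$ for each of the at most two paths $s$ ending at $y$. A tree $S$ containing such a path has $|S|-1\ge\rho$. The calculation in (14) gives

$$M'\le eC_0n^2\,(1+n^{10}\lambda^\rho).$$

Choose $\gamma_0$ so that $\lambda\le e^{-10/c_3}$ for $\gamma\le\gamma_0$. Then $n^{10}\lambda^\rho\le1$, and hence $P_{v,y}\le Cn^{-3}$.

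The processes on $G_n$ and on $U$ started from $\{v\}$ agree until a node at distance $\rho$ is compromised. Lemma 1(a), (14) and Markov's inequality now give

$$\mathbb P(\tau>n^{4/p})\le\sum_v\Big(\frac{eC_0n^2}{n^4}+\sum_yP_{v,y}\Big)=O(1/n).$$

This proves (a).

*Part (b).* In a unit time interval, every node has a cleaning mark and no attack mark with probability $((1-e^{-\beta})e^{-2})^n$. This gives the upper bound.

For the lower bound, fix $d,\ell,L,\Delta,R,J$ as in the proof of Theorem 5(b). By Lemma 4(a), it suffices to show that w.h.p. $G_n$ contains a chain of at least $cn$ of these reservoirs, with spacing $R$.

Generate the pairing sequentially by running $m=\lfloor\epsilon n\rfloor$ probes, where a port is now an unpaired half-edge. Keep the ports on a stack, and always probe the most recent one. If the stack is empty, reveal a new node of positive degree and probe one of its half-edges. If a pairing reaches a previously revealed node, abort the probe and create no new ports. Such a pairing may use up one port on the stack, which we then remove. Thus each probe removes at most two ports.

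At most $(J+1)\epsilon n$ nodes are revealed in total. Since $\mathbb ED<\infty$, the law of large numbers has two consequences:

- the size-biased empirical degree law converges in total variation to the law of $\xi+1$;
- w.h.p., every set of $(J+1)\epsilon n$ nodes carries an arbitrarily small fraction of the half-edges, provided that $\epsilon$ is small.

Condition on degrees with these properties. Given the past, each probe is then as close as we wish, in total variation, to a probe of the Galton–Watson tree. A probe creates at most $J$ ports, so for small $\epsilon$ it creates at least 3 in conditional expectation. By Azuma's inequality, w.h.p. the $m$ probes create at least $5m/2$ ports. At least $m/2$ of these remain on the stack.

Because the most recent port is always used first, every port on the stack was created by the last probe or by one of its ancestors. Each probe creates at most $J$ ports, so this line of descent has at least $m/(2J)$ probes. The hubs along it, with their traps and connecting paths, form a chain of at least $m/(2J)-1$ reservoirs with spacing $R$. This chain is a simple subgraph of $G_n$, and Lemma 4(a) gives $\tau\ge e^{cn}$ w.h.p. ∎
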